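# A Panel Is Worth a Survey: On the Statistics That Synthetic Controls Can Recover

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control (SC) methods estimate the effect of a policy from a panel of aggregate statistics. Shi, Sridhar, Misra and Blei justified them with a fine-grained model, in which each state is a distribution of individuals. Their argument requires the statistic to be a mean and the donors to be at least as numerous as the types of individuals. This paper asks which statistics have a recoverable counterfactual when the number of types is unrestricted. We prove that, when the populations overlap, a statistic is recoverable if and only if it can be estimated from a sample of bounded size, given a reference population. We then quantify this equivalence. A panel of $J$ states and $T$ periods with overlap constant $\kappa$ acts as a survey of $n=(\kappa/J+\log\kappa/T)^{-1}$ people from the counterfactual population. For regular outcome densities, the minimax error for medians, Gini coefficients and poverty rates is of exact order $n^{-1/2}$, the same as for means. No individual-level data are needed. For medians, linear SC weights need exponentially many donors, while a polynomial-time nonlinear estimator attains the square-root rate up to logarithms.

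## 1 Introduction

Synthetic control methods [AG03, ADH10] predict what would have happened to one state without an intervention. They use the history of that state, the *target*, together with the histories of untreated states, the *donors*.

Take the California tobacco program studied in [ADH10], and change one detail. Suppose that each state publishes the *median* tobacco spending of its smokers. We see one median per state and year, and we have no individual records. Can we recover the median that California would have published without the program? The same question arises for median wages, Gini coefficients and relative poverty rates.

Shi et al. [SSMB22] give a framework in which to pose this question. Each state is a fixed mixture of types of individuals. In each year, a mechanism shared by all states turns a type into an outcome. The state means then follow a linear factor model with one factor per type, because expectation is linear. Their simulations show SC breaking down in the two cases that this argument leaves out: when types outnumber donors, and when the mean is replaced by the median.

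These failures have two possible explanations. The panel may not determine the counterfactual, or a weighted combination of donors may be the wrong way to extract it. This paper separates the two by finding out what the panel determines.

The main idea is to replace the synthetic state with a *synthetic sample*. Suppose that a survey of $m$ residents estimates the statistic well. If the populations overlap, a single pool of about $\kappa m$ imaginary individuals contains such a survey for every state. The whole panel is then approximately described by two short lists: whom each state selects, and what each individual answers in each year. Their length grows like $J+T$, while the panel has $JT$ entries. So most entries are predictable from the others. The argument uses neither linearity nor a bound on the number of types.

This idea and its converse give three results.

First, we characterize the statistics that have a synthetic control. They are the ones that can be estimated from a sample of bounded size, given a reference population. One fixed rule with convex weights is consistent for all of them, and no estimator is uniformly consistent for any other (Theorem 1).

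Second, we find the size of the survey that a panel replaces (Theorem 2). This gives the minimax error for a broad class of statistics, up to constants, jointly in the number of donors, the number of periods and the overlap (Theorem 3).

Finally, we explain the failure for medians. Linear weights can have error of order $1/\log J$, even with very few types and an arbitrarily long history (Theorem 4). An efficient nonlinear estimator removes this obstruction (Theorem 5).

**Organization.** Section 2 defines the data, the model and the estimand. Section 3 gives the characterization and the rates. Section 4 treats medians, and Section 5 discusses limitations. All proofs are in the appendices.

### 1.1 Related Work

This paper builds on the fine-grained model of [SSMB22]. The closest follow-up is [NSB23], which allows infinitely many types and bounds the error of SC weights using external demographic data. Both papers concern means.

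Distributional SC methods [Gun23, RB26, Wie26] reach nonlinear statistics by using a sample or a distribution in every cell of the panel. Here each cell holds one number. Nonparametric factor models [Fen20, AI25, DHZ25] also allow nonlinearity, and assume smooth dependence on latent characteristics of fixed finite dimension. Our bounds are uniform over type spaces of any dimension and over mechanisms with no smoothness in the type. To our knowledge, earlier work does not characterize the recoverable statistics or give their minimax rates in this model.

We average errors over the treated unit and date, following the design-based view of [BISW24, Che23]. The link between SC and online learning is due to [VB23, Che23], who bound regret against a class of predictors. We bound the error itself. Our estimators use weighted majority and exponential weights [LW94, CL06], and matrix exponentiated updates [TRW05]. For means, overlap bounds the max-norm of the panel, and online prediction of such matrices is well studied [HKS12, HPP16]. Theorem 5 adapts that technique to quantiles.

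Several other ingredients come from elsewhere. Rejection sampling from a shared pool is a standard device in communication complexity [HJMR10]. The Hellinger modulus is from [DL91], and our lower bound extends the idea of a random access code [ALMO08]. Theorem 1 is similar in spirit to the characterization of testable graph parameters [BCL+08].

## 2 Data and Problem Formulation

### 2.1 The Observed Data

There are states $j=1,\dots,J$, with $J\ge2$, and periods $t=1,\dots,T$. Individual outcomes lie in a Borel set $\mathcal Y\subseteq\mathbb R^p$. A *statistic* is a known map $\theta:\mathcal F\to[0,1]$, where $\mathcal F$ is a class of distributions on $\mathcal Y$.

Let $F_{jt}\in\mathcal F$ be the distribution of the control potential outcome $Y(0)$ among the residents of state $j$ in period $t$. Write
$$\theta_{jt}=\theta(F_{jt}).$$
One state $j$ receives the intervention in one period $t$. There is no anticipation and no interference. We therefore observe $\theta_{iu}$ for all $i$ and all $u<t$, and $\theta_{it}$ for all $i\ne j$. An *estimator* specifies, for each possible treated cell $(j,t)$, a function $\hat\theta_{jt}$ of these data. It may be randomized.

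### 2.2 Fine-Grained Potential Outcomes

Each individual has an unobserved type $s$ in an arbitrary measurable space.

**A1. (Invariance)** There are type distributions $P_j$ and Markov kernels $K_t$ such that
$$F_{jt}=P_jK_t=\int K_t(\cdot\mid s)\,P_j(ds).$$

This is what the independent causal mechanism and stable distribution assumptions of [SSMB22] provide. The mechanisms $K_t$ may change arbitrarily over time.

**A2. (Overlap)** There is a distribution $Q$ with $P_j\le\kappa Q$ for every $j$.

Equivalently, some measure of total mass at most $\kappa$ dominates every $P_j$. For discrete types, the smallest such $\kappa$ is $\sum_s\max_jP_j(s)$. It never exceeds the number of types, and it can be small when there are infinitely many. Enlarging $\kappa$ if needed, we take $\kappa\ge4$.

A *$\kappa$-model* is a collection $(P_j,K_t)$ that satisfies A1 and A2, with every $F_{jt}$ in $\mathcal F$. The estimator does not know the type space, $P_j$, $K_t$ or $Q$.

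### 2.3 Causal Estimand

The causal effect is the treated value of the statistic minus $\theta_{jt}$. The treated value is observed, so the task is to estimate $\theta_{jt}$.

Invariance and overlap cannot protect a cell chosen by an adversary. For example, all donors might be identical, while the target differs from them in a way that first matters on the treatment date. We exclude this as follows.

**A3. (Diffuse Assignment)** Given the model, each cell is the treated cell with probability at most $\Gamma/(JT)$.

Within this bound, assignment may depend on the unobserved types and on the counterfactual itself. Define the *failure rate*
$$\operatorname{Fail}_\varepsilon=\frac1{JT}\sum_{j,t}\Pr\big(|\hat\theta_{jt}-\theta_{jt}|>\varepsilon\big).$$
Under A3, the estimated effect is off by more than $\varepsilon$ with probability at most $\Gamma\operatorname{Fail}_\varepsilon$. Under uniform assignment, this probability equals $\operatorname{Fail}_\varepsilon$. We state all results in terms of the failure rate.

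## 3 From Surveys to Synthetic Controls

### 3.1 Causal Identifiability

We compare two properties of a statistic. The first concerns panels.

**Definition 1.** The statistic $\theta$ is *recoverable* if, for every $\kappa$ and every $\varepsilon>0$, there are estimators whose failure rate $\operatorname{Fail}_\varepsilon$ tends to zero as $\min(J,T)\to\infty$, uniformly over $\kappa$-models.

The second concerns a single population.

**Definition 2.** The statistic $\theta$ is *surveyable* if, for every $\kappa$ and all $\varepsilon,\delta>0$, there is a sample size $m$ with the following property. For every distribution $G$ on $\mathcal Y$ there is a measurable $\varphi_G:\mathcal Y^m\to[0,1]$ such that
$$F^{\otimes m}\big(|\varphi_G-\theta(F)|>\varepsilon\big)\le\delta\qquad\text{for all }F\in\mathcal F\text{ with }F\le\kappa G.$$

In words, an analyst who knows a reference distribution $G$ can estimate the statistic in any sizable subpopulation from $m$ interviews.

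**Theorem 1 (Causal Identifiability).** *Let $\mathcal F$ be the class of all distributions on $\mathcal Y$. The following are equivalent.*

1. *$\theta$ is recoverable.*
2. *$\theta$ is recoverable by the synthetic control $\hat\theta_{jt}=\sum_{i\ne j}\beta_i\theta_{it}$ with the convex weights*
$$\beta_i\ \propto\ \exp\Big(-\frac12\sum_{u<t}(\theta_{iu}-\theta_{ju})^2\Big).\tag{1}$$
3. *$\theta$ is surveyable.*

*The implications $3\Rightarrow2\Rightarrow1$ hold for every class $\mathcal F$.*

The proof is in Appendix A. The weights in (1) do not depend on $\kappa$ or on the definition of the statistic.

If $\mathcal Y$ is compact, every weakly continuous statistic is surveyable, by evaluating it at the empirical distribution.

Continuity in total variation is not enough. Let $\theta(F)$ be the total variation distance from $F$ to the uniform distribution $G$ on $[0,1]$. This statistic is convex and 1-Lipschitz. Split $[0,1]$ into $N$ equal intervals, and let $F$ have density 2 on a randomly chosen half, left or right, of each. Then $\theta(F)=1/2$, but $m\ll\sqrt N$ draws cannot distinguish $F$ from $G$. By Theorem 1, this statistic is not recoverable, even from noiseless panels.

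### 3.2 The Effective Sample Size

We now ask how large a survey the panel replaces. The answer is
$$n=\Big(\frac\kappa J+\frac{\log\kappa}T\Big)^{-1}.\tag{2}$$

To state this, we account for how much each respondent reveals. A *questionnaire* is a Markov kernel $W$ from $\mathcal Y$ to a countable set of answers. It has *cost* $b$ if some distribution $\nu$ satisfies $\mathrm{KL}(W(\cdot\mid y)\,\|\,\nu)\le b$ for all $y$. For example, reporting one of $L$ income brackets has cost $\log L$.

A survey of size $m$ is *$(\varepsilon,\delta)$-accurate* if some function $\varphi$ of $m$ independent answers is within $\varepsilon$ of $\theta(F)$ with probability at least $1-\delta$, for every $F\in\mathcal F$. We write $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$.

**Theorem 2 (A Panel Is Worth a Survey).** *Let $\mathcal F$ and $\theta$ be arbitrary.*

*(a) Suppose that a survey of size $m$ and cost $b$ is $(\varepsilon,\delta)$-accurate. Then there is an estimator such that, in every $\kappa$-model,*
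$$\operatorname{Fail}_\varepsilon\le3\delta+3e^{-m}+20(b+2)\,\frac mn.$$

*(b) Suppose that $F^+,F^-\in\mathcal F$ satisfy $H^2(F^+,F^-)\le1/(504\,n)$ and $|\theta(F^+)-\theta(F^-)|>2\varepsilon$. Then every estimator has $\operatorname{Fail}_\varepsilon\ge1/2$ in some $\kappa$-model.*

The proof is in Appendix B. The survey in part (a) is never conducted. Only its design is used to build the estimator.

Part (a) says that the panel matches any survey of bounded cost whose size is a small multiple of $n$. Part (b) says that two distributions too close for a sample of that order to tell apart are also too close for the panel. The bounds meet for a broad class of statistics.

Fix $\alpha\in(0,1/2)$. The *minimax error* $\varepsilon^*$ is the infimum of those $\varepsilon$ for which some estimator has $\operatorname{Fail}_\varepsilon\le\alpha$ in every $\kappa$-model.

**Theorem 3 (Minimax Rate).** *Let $\mathcal F$ be a convex class of distributions on $[0,1]$ with densities at most $B$. Let $\theta$ be nonconstant and Lipschitz with respect to the supremum distance between distribution functions. Then*
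$$\varepsilon^*\ \asymp\ \min\Big\{1,\ \sqrt{\frac\kappa J+\frac{\log\kappa}T}\Big\},$$
*with constants that depend only on $\theta$, $\mathcal F$ and $\alpha$.*

The proof is in Appendix C. The theorem covers the mean, the variance and the Gini coefficient. When the densities are also at least $1/B$, it covers quantiles, the interquartile range, and the share of people below 60% of the median.

**Remark 1.** The correspondence also holds at slower rates. Let $\mathcal F$ consist of the 1-Lipschitz densities $f$ on $[0,1]$, and let $\theta=f(1/2)/2$. Asking whether the outcome lies in a window of width $w$ around $1/2$ has cost $\log2$ and error $O(w+(mw)^{-1/2})$. Perturbing the uniform density by a mean-zero bump of height and width of order $w$ gives $H^2=O(w^3)$. Theorem 2 then gives $\varepsilon^*\asymp\min(1,n^{-1/3})$, the rate for a sample of size $n$.

### 3.3 Implications

**The number of types.** Shi et al. ask for at least as many donors as types. For the statistics in Theorem 3, uniform consistency is possible if and only if $\kappa=o(J)$ and $\log\kappa=o(T)$. So the relevant quantity is the overlap. The required number of donors grows linearly in $\kappa$, and the required history grows only logarithmically.

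**The role of linearity.** In Theorem 3, the mean is no easier to recover than the median, apart from constants. Linearity of the statistic is needed neither for identification nor for the optimal rate.

**Noisy statistics and longer horizons.** Published statistics often carry sampling error. Suppose that the expected fraction of entries with error above $\varepsilon'$ is at most $\delta'$. Then Theorem 2(a) holds at tolerance $\varepsilon+2\varepsilon'$, with $4\delta'$ added to the bound (Appendix B.1). To predict the $h$-th treated period, apply the estimator to every $h$-th column of the panel. This replaces $T$ by $\lfloor T/h\rfloor$ in the bound on the failure rate.

## 4 Medians

Theorems 1 and 3 leave open whether the usual form of SC can attain the optimal rate for medians. We show that it cannot.

Call an estimator *linear* if
$$\hat\theta_{jt}=\beta_0+\sum_{i\ne j}\beta_i\theta_{it},$$
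where the coefficients are computed in any way from the periods before $t$. This includes simplex, least squares, ridge and elastic-net weights, as well as (1).

**Theorem 4 (Linear Weights Are Exponentially Inefficient).** *Let $\theta$ be the median. There is a constant $c>0$ such that, for all $J\ge2$ and $T\ge1$, every linear estimator has*
$$\operatorname{Fail}_{c/\log J}\ge\frac3{16}$$
*in some $4$-model with $O(\log J)$ types and all outcome densities on $[0,1]$ between $1/3$ and $3$.*

The proof is in Appendix D. At a fixed failure rate below $3/16$, linear weights thus need $e^{\Omega(1/\varepsilon)}$ donors to reach error $\varepsilon$. By Theorem 3, $O(\varepsilon^{-2})$ donors and periods are enough. In these models the panel of *means* has rank $O(\log J)$, so the difficulty comes from the choice of statistic.

The estimator behind Theorem 3 sums over exponentially many synthetic samples. For quantiles there is an efficient alternative. An observed quantile tells us, for every threshold $z$, on which side of the quantile level $F_{jt}(z)$ lies. Each such fact is a linear inequality in $P_j$. The estimator learns these inequalities for all thresholds together.

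**Theorem 5 (An Efficient Estimator).** *Let $\theta$ be the $q$-quantile, with $0<q<1$, and let $\mathcal F$ consist of the distributions on $[0,1]$ with densities at least $1/B$. Let $\varepsilon=2^{-L}$ for an integer $L\ge1$. There is an estimator such that, in every $\kappa$-model,*
$$\operatorname{Fail}_{2\varepsilon}\le\frac{\kappa B^2(L+2)^2\log(J+2T/\varepsilon)}{\varepsilon^2\min(J,T)}.$$
*It uses at most $JT$ exponentials of symmetric matrices of order at most $J+2T/\varepsilon$, and polynomially many other operations.*

The estimator and the proof are in Appendix E. For fixed $\kappa$, its error matches Theorem 3 up to logarithmic factors.

## 5 Discussion & Future Work

In the fine-grained model with overlap, a statistic has a synthetic control exactly when it is surveyable. For common statistics, the panel is as informative as a sample of size $n$ from the counterfactual population. Reaching this accuracy can require going beyond weighted combinations of donors.

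The results have limits. They rely on A3, and they do not cover a treated cell chosen adversarially. The overlap constant concerns unobserved types, so it must be argued from subject knowledge. The necessity half of Theorem 1 concerns statistics defined on all distributions, and we do not claim that the two halves of Theorem 2 match for every statistic. Our constants are too large to give useful intervals for forty states, and we have not studied the estimators empirically.

Two questions remain open. Can the rate in Theorem 3 be attained in polynomial time for statistics such as the Gini coefficient? Can the estimator adapt to an unknown $\kappa$ at no cost in the rate?

## References

[ADH10] A. Abadie, A. Diamond, J. Hainmueller. Synthetic control methods for comparative case studies. *JASA*, 2010.

[AG03] A. Abadie, J. Gardeazabal. The economic costs of conflict. *American Economic Review*, 2003.

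[AI25] S. Athey, G. Imbens. Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

[ALMO08] A. Ambainis, D. Leung, L. Mančinska, M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937.

[BCL+08] C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Advances in Mathematics*, 2008.

[BISW24] L. Bottmer, G. Imbens, J. Spiess, M. Warnick. A design-based perspective on synthetic control methods. *JBES*, 2024.

[Che23] J. Chen. Synthetic control as online linear regression. *Econometrica*, 2023.

[CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. 2006.

[DHZ25] B. Deaner, C.-W. Hsiang, A. Zeleneev. Simple specification-free causal inference in large panels. arXiv:2503.20769.

[DL91] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

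[Fen20] Y. Feng. Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

[Gun23] F. Gunsilius. Distributional synthetic controls. *Econometrica*, 2023.

[HJMR10] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

[HKS12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[HPP16] M. Herbster, S. Pasteris, M. Pontil. Mistake bounds for binary matrix completion. *NeurIPS*, 2016.

[LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[NSB23] A. Nazaret, C. Shi, D. Blei. On the misspecification of linear assumptions in synthetic control. arXiv:2302.12777.

[RB26] H. Rodriguez-Deniz, D. Blei. Exponential family synthetic controls. arXiv:2609.23970.

[SSMB22] C. Shi, D. Sridhar, V. Misra, D. Blei. On the assumptions of synthetic control methods. *AISTATS*, 2022. arXiv:2112.05671.

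[TRW05] K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

[VB23] D. Viviano, J. Bradic. Synthetic learner: model-free inference on treatments over time. *Journal of Econometrics*, 2023.

[Wie26] D. Wied. A synthetic control approach to conditional distributional treatment effects. arXiv:2606.09625.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $p_j=dP_j/dQ$, which takes values in $[0,\kappa]$. The implication $2\Rightarrow1$ is immediate.

### A.1 Surveyable statistics are recovered by the weights (1)

Fix $\kappa$ and $\eta>0$, and take $m$ from Definition 2 with $\varepsilon=\delta=\eta$. Put $G_t=QK_t$, so that $F_{jt}\le\kappa G_t$. Let $g_t(s_1,\dots,s_m)\in[0,1]$ be the expectation of $\varphi_{G_t}$ when its arguments are drawn independently from $K_t(\cdot\mid s_1),\dots,K_t(\cdot\mid s_m)$. Then
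$$\Big|\int g_t\,dP_j^{\otimes m}-\theta_{jt}\Big|\le2\eta.$$

We first cluster the states. Put $\lambda=\kappa^m$ and $d=\lceil\lambda/\eta^2\rceil$. Draw $S_1,\dots,S_d$ independently from $Q^{\otimes m}$. Given these, draw independent bits $A_{ji}$ with means $p_j^{\otimes m}(S_i)/\lambda$. The variable
$$c_{jt}=\frac\lambda d\sum_{i=1}^dA_{ji}\,g_t(S_i)$$
has mean $\int g_t\,dP_j^{\otimes m}$ and variance at most $\lambda/d\le\eta^2$. So some realization satisfies
$$\sum_{j,t}(c_{jt}-\theta_{jt})^2\le5\eta^2JT.$$
Fix it, and group the states by their vectors $(A_{ji})_{i\le d}$. There are at most $2^d$ groups, and the row $c_j=(c_{jt})_t$ is the same within each.

Next we use the usual exponential weights argument. Write $\theta_j=(\theta_{jt})_t$, and let $j$ belong to a group $V$ with $|V|\ge2$. For $y\in[0,1]$, the function $x\mapsto e^{-(x-y)^2/2}$ is concave on $[0,1]$. So period $t$ multiplies the total unnormalized weight in (1) by at most $e^{-(\hat\theta_{jt}-\theta_{jt})^2/2}$. Multiplying over $t$ and applying Jensen's inequality within $V\setminus\{j\}$ gives
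$$
\begin{aligned}
\sum_t(\hat\theta_{jt}-\theta_{jt})^2&\le-2\log\Big(\frac1{J-1}\sum_{i\ne j}e^{-\|\theta_i-\theta_j\|^2/2}\Big)\\
&\le2\log\frac{2J}{|V|}+\frac1{|V|-1}\sum_{i\in V\setminus\{j\}}\|\theta_i-\theta_j\|^2.
\end{aligned}
$$

Sum over these $j$. The first terms total at most $2J(d+1)$, since a distribution on $2^d$ points has entropy at most $d\log2$. The second terms total at most $4\sum_j\|\theta_j-c_j\|^2$. States in singleton groups contribute at most $2^dT$. Hence
$$\frac1{JT}\sum_{j,t}(\hat\theta_{jt}-\theta_{jt})^2\le20\eta^2+\frac{2(d+1)}T+\frac{2^d}J.$$
The number $d$ does not depend on the model. Let $\min(J,T)\to\infty$, then let $\eta\to0$, and apply Markov's inequality. ∎

### A.2 Recoverable statistics are surveyable

We use the following observation here and in Appendix B.

**Lemma 1.** *Suppose that $|\theta(F_j^+)-\theta(F_j^-)|>2\varepsilon$ for each $j$. Suppose also that for every $\sigma\in\{\pm1\}^{J\times T}$ there is a $\kappa$-model with $F_{jt}=F_j^{\sigma_{jt}}$. Then every estimator has $\operatorname{Fail}_\varepsilon\ge1/2$ in one of these models.*

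*Proof.* Draw $\sigma$ uniformly. The other entries of the panel are independent of $\sigma_{jt}$, and no number is within $\varepsilon$ of both possible values of $\theta_{jt}$. Average over cells. ∎

Suppose that $\theta$ is recoverable but not surveyable. Fix $\kappa,\varepsilon,\delta$ for which no sample size works in Definition 2. We will verify the hypothesis of Lemma 1 for all $J$ and $T$, with overlap $2\kappa$ and tolerance $\varepsilon/4$. This contradicts recoverability.

**Step 1: continuity.** Recoverability gives a panel size at which some estimator has $\operatorname{Fail}_{\varepsilon/8}<1/2$ in every $4$-model. Apply Theorem 2(b), whose proof uses only Lemma 1 from this appendix, and recall that $H^2\le2\,\mathrm{TV}$. We obtain $\gamma>0$ such that
$$\mathrm{TV}(F,F')\le\gamma\quad\Longrightarrow\quad|\theta(F)-\theta(F')|\le\varepsilon/4.\tag{3}$$

**Step 2: no bounded partition determines the statistic.** Given $G$, a finite measurable partition $\mathcal P$ of $\mathcal Y$, and $F\le\kappa G$, put
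$$F^{\mathcal P}=\sum_{E\in\mathcal P}F(E)\,G(\cdot\mid E).$$
We claim that for every $N$ there is a $G$ with the following property. Every partition with at most $N$ cells admits some $F\le\kappa G$ with
$$|\theta(F)-\theta(F^{\mathcal P})|>3\varepsilon/4.\tag{4}$$

To see this, choose $m$ so that the empirical distribution of $m$ draws from any law on $N$ points is within $\gamma$ of that law in total variation, with probability at least $1-\delta$. Let $G$ violate Definition 2 for this $m$. Suppose that some partition admitted no $F$ as in (4). Let $\hat F(E)$ be the empirical cell frequencies, and set
$$\varphi_G=\theta\Big(\sum_E\hat F(E)\,G(\cdot\mid E)\Big).$$
By (3), for each $F\le\kappa G$ this is within $\varepsilon$ of $\theta(F)$ with probability at least $1-\delta$. That contradicts the choice of $G$.

**Step 3: many orthogonal perturbations.** Fix $J$ and put $R=J^4\,16^J$. Take $G$ from Step 2 with $N\ge(\kappa/\gamma+1)^R$.

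Start with the trivial partition $\mathcal P_0$. For $k=1,\dots,R$, choose $F_k$ satisfying (4) for $\mathcal P_{k-1}$, and let $f_k=dF_k/dG\in[0,\kappa]$. Obtain $\mathcal P_k$ by refining $\mathcal P_{k-1}$ according to the value of $\lfloor f_k/\gamma\rfloor$. Set
$$\Phi_k^-=F_k^{\mathcal P_{k-1}},\qquad\Phi_k^+=F_k^{\mathcal P_k}.$$
Since $\mathrm{TV}(F_k,\Phi_k^+)\le\gamma$, (3) and (4) give
$$|\theta(\Phi_k^+)-\theta(\Phi_k^-)|>\varepsilon/2.$$

Let $u_k^\pm=\kappa^{-1}d\Phi_k^\pm/dG\in[0,1]$. The functions
$$D_k=u_k^+-u_k^-=\kappa^{-1}\big(\mathbb E_G[f_k\mid\mathcal P_k]-\mathbb E_G[f_k\mid\mathcal P_{k-1}]\big)$$
are martingale differences. They are therefore orthogonal in $L^2(G)$, and their norms are at most one. By Bessel's inequality,
$$\sum_{k=1}^R\langle w,D_k\rangle^2\le1\qquad\text{for every measurable }w:\mathcal Y\to[0,1].\tag{5}$$

**Step 4: a type distribution that barely depends on the signs.** Draw $k_1,\dots,k_J$ independently and uniformly from $\{1,\dots,R\}$. For $a\in\{\pm1\}^J$, define a pair $(Y,S)$ as follows. Draw $Y\sim G$. Given $Y$, draw independent bits $S_1,\dots,S_J$ with means $u_{k_j}^{a_j}(Y)$.

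Let $\mu_a$ be the law of $S$, and let $L_a(\cdot\mid s)$ be the law of $Y$ given $S=s$. By construction,
$$\Phi_{k_j}^{a_j}=\kappa\sum_{s:\,s_j=1}\mu_a(s)\,L_a(\cdot\mid s).\tag{6}$$

If $a$ and $a'$ differ only in coordinate $j$, then $\mu_a(s)-\mu_{a'}(s)=\pm\langle w,D_{k_j}\rangle$. Here $w$ is the product of the conditional probabilities of the other bits, so it does not depend on $k_j$. By (5), the expected absolute difference is at most $R^{-1/2}$.

Put $\mu(s)=\min_a\mu_a(s)$. Each $\mu_a(s)-\mu(s)$ is at most the sum of these absolute differences over the $J2^{J-1}$ edges of the cube of signs. Summing over the $2^J$ values of $s$ gives
$$\mathbb E\Big[1-\sum_s\mu(s)\Big]\le J4^JR^{-1/2}=\frac1J.$$
Fix indices $k_1,\dots,k_J$ for which $1-\sum_s\mu(s)\le1/J$.

**Step 5: an exact model.** The types are the points of $\{0,1\}^J$ and $J$ extra points $*_1,\dots,*_J$. Define
$$P_j(s)=\kappa\mu(s)\mathbf 1\{s_j=1\},\qquad P_j(*_j)=r_j:=1-\kappa\sum_{s:\,s_j=1}\mu(s).$$
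Taking total masses in (6) shows that, for every $a$,
$$r_j=\kappa\sum_{s:\,s_j=1}(\mu_a-\mu)(s)\in[0,\kappa/J].$$
So each $P_j$ is a probability distribution that does not depend on $a$. All of them are dominated by $\kappa\mu+\sum_jr_j\delta_{*_j}$, which has mass at most $2\kappa$.

Define a mechanism $K^a$ by $K^a(\cdot\mid s)=L_a(\cdot\mid s)$ and
$$K^a(\cdot\mid *_j)=\frac\kappa{r_j}\sum_{s:\,s_j=1}(\mu_a-\mu)(s)\,L_a(\cdot\mid s),$$
with arbitrary choices on types of probability zero. By (6), $P_jK^a=\Phi_{k_j}^{a_j}$ exactly.

Given a sign matrix $\sigma$, use $a=(\sigma_{jt})_j$ in period $t$. Lemma 1 applies with $F_j^\pm=\Phi_{k_j}^\pm$, which gives the contradiction. ∎

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

**The estimator.** Let $d=\lceil4\kappa m\rceil\le5\kappa m$. A *synthetic sample* $\omega$ consists of membership bits $A_{ji}$ and answers $Z_{it}$, for $j\le J$, $i\le d$ and $t\le T$. It defines a panel $M(\omega)$. The entry $M_{jt}(\omega)$ is $\varphi$ applied to the answers $Z_{it}$ of the first $m$ individuals with $A_{ji}=1$. It is zero if there are fewer than $m$ of them.

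Let $\Pi$ be the prior under which all coordinates of $\omega$ are independent, with $A_{ji}\sim\mathrm{Bernoulli}(1/\kappa)$ and $Z_{it}\sim\nu$. Order the cells by period, and by state within a period. Say that $\omega$ *misses* a cell if $|M_{jt}(\omega)-\theta_{jt}|>\varepsilon$.

At cell $(j,t)$, give $\omega$ the weight $\Pi(\omega)2^{-k}$, where $k$ is the number of earlier cells that it misses. Let $\hat\theta_{jt}$ be the smallest weighted median of $M_{jt}(\omega)$. This uses only entries that are observed when $(j,t)$ is treated.

**Counting failures.** If $|\hat\theta_{jt}-\theta_{jt}|>\varepsilon$, then at least half of the weight misses this cell. The total weight is then multiplied by at most $3/4$.

Let $N$ be the number of cells where the estimator fails, and let $\ell(\omega)$ be the total number of cells that $\omega$ misses. For any distribution $\rho$ on synthetic samples, Jensen's inequality gives
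$$(3/4)^N\ge\mathbb E_\Pi2^{-\ell}\ge\exp\big(-\log2\cdot\mathbb E_\rho\ell-\mathrm{KL}(\rho\,\|\,\Pi)\big).$$
Therefore
$$N\le3\,\mathbb E_\rho\ell+4\,\mathrm{KL}(\rho\,\|\,\Pi).\tag{7}$$

**Choosing $\rho$.** Draw types $S_1,\dots,S_d$ independently from $Q$. Given them, let $\rho$ make all coordinates independent, with
$$A_{ji}\sim\mathrm{Bernoulli}(p_j(S_i)/\kappa),\qquad Z_{it}\sim(K_tW)(\cdot\mid S_i).$$
The left side of (7) does not depend on the types, so we may average the right side over them.

Fix $(j,t)$. After averaging, the pairs $(A_{ji},Z_{it})$ are independent and identically distributed over $i$. Each bit equals one with probability $1/\kappa$. Given that it does, the answer has law $F_{jt}W$.

So, given that at least $m$ individuals are selected, the first $m$ answers are an exact survey of $F_{jt}$. The number selected is binomial with mean at least $4m$. By Chernoff's bound, it is below $m$ with probability at most $e^{-9m/8}$. The average of $\mathbb E_\rho\ell$ is thus at most $JT(\delta+e^{-m})$.

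The divergence is a sum over coordinates. Each answer contributes at most $b$, by convexity. The average contribution of a bit is its mutual information with $S_i$. This is at most its entropy, which is at most $\kappa^{-1}\log(e\kappa)\le2\kappa^{-1}\log\kappa$. So the average divergence is at most
$$Tdb+2Jd\,\frac{\log\kappa}\kappa\le5m\,(T\kappa b+2J\log\kappa)\le5(b+2)\,JT\,\frac mn.$$
Substitute both bounds in (7) and divide by $JT$. ∎

For noisy entries, run the same estimator on the published numbers with tolerance $\varepsilon+\varepsilon'$. Each entry with error above $\varepsilon'$ adds at most one to $\ell$. It also adds at most one failure when we pass from the published numbers back to $\theta_{jt}$ at tolerance $\varepsilon+2\varepsilon'$. This gives the term $4\delta'$ in Section 3.3.

### B.2 Part (b)

We construct a $\kappa$-model with $F_{jt}=F^{\sigma_{jt}}$ for an arbitrary sign matrix $\sigma$. Lemma 1 then finishes the proof.

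**Lemma 2.** *For $x\in[-1,1]^k$, there is a partition of the coordinates into at most $1+6\|x\|^2$ blocks with the following property. For every block $V$ and all signs $(a_i)_{i\in V}$, there is a function $g:\{\pm1\}^V\to[-1,1]$ such that, for uniform $s$,*
$$\mathbb E\,g(s)=0,\qquad\mathbb E[g(s)s_i]=a_ix_i\quad(i\in V).$$

*Proof.* Start from singletons. Repeatedly merge two blocks that each have $\sum x_i^2\le1/6$. At the end at most one such block remains, which gives the count. Every block is a singleton or has $\sum x_i^2\le1/3$.

For a singleton, take $g=a_ix_is_i$. For any other block, consider the vectors $\mathbb E[g(s)s]$ with $|g|\le1$. They form a compact convex set with support function $v\mapsto\mathbb E|\langle v,s\rangle|$. This is at least $\|v\|/\sqrt3$, by Hölder's inequality and $\mathbb E\langle v,s\rangle^4\le3\|v\|^4$. So the set contains the ball of radius $1/\sqrt3$. Replacing $g$ by its odd part makes its mean zero and preserves $\mathbb E[g(s)s]$. ∎

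We merge in a fixed order and take the solution $g$ of least Euclidean norm, so that these choices are measurable in $x$.

**Reduction to a biased sign.** Put
$$R^+=F^+\otimes F^-,\qquad R^-=F^-\otimes F^+,\qquad M=\tfrac12(R^++R^-).$$
Define $x:\mathcal Y^2\to[-1,1]$ by $dR^\pm=(1\pm x)\,dM$.

Draw a pair $D=(Y_1,Y_2)$ from $M$, and then a sign with conditional mean $a\,x(D)$, where $a\in\{\pm1\}$. Output $Y_1$ if the sign is positive and $Y_2$ otherwise. The output has law $F^a$. For $a=1$, it is the average of the first marginal of $R^+$ and the second marginal of $R^-$, and both equal $F^+$. The case $a=-1$ is symmetric.

Write $H^2=H^2(F^+,F^-)$. Then
$$\mathbb E_Mx^2=\frac12\int\frac{(dR^+-dR^-)^2}{dR^++dR^-}\le H^2(R^+,R^-)\le2H^2.$$
The hypothesis implies that $H^2\le\kappa/(252J)$ or $H^2\le\log\kappa/(252T)$.

**Case 1: $H^2\le\kappa/(252J)$.** Given $D$, partition the states by applying Lemma 2 to $(x(D),\dots,x(D))\in[-1,1]^J$. A type is a triple $(D,V,s)$, where $V$ is a block and $s\in\{\pm1\}^V$.

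Under $P_j$, draw $D\sim M$, take the block containing $j$, and draw $s$ with density $1+s_j$ relative to the uniform distribution. The measure that draws $D\sim M$ and puts twice the uniform distribution on each block dominates every $P_j$. Its mass is at most
$$2\big(1+6J\,\mathbb E_Mx^2\big)\le2+24JH^2\le\kappa.$$

In period $t$, take the function $g$ of Lemma 2 for the signs $(\sigma_{it})_{i\in V}$. The mechanism draws a sign with mean $g(s)$, and outputs $Y_1$ or $Y_2$ accordingly. Under $P_j$ and given $D$, this sign has mean $\mathbb E[g(s)(1+s_j)]=\sigma_{jt}x(D)$. So $F_{jt}=F^{\sigma_{jt}}$.

**Case 2: $H^2\le\log\kappa/(252T)$.** A type is $(D_1,\dots,D_T,s)$, with $s\in\{\pm1\}^T$. In period $t$, the mechanism outputs the first or second coordinate of $D_t$ according to $s_t$.

Under $P_j$, draw the $D_t$ independently from $M$, and partition the periods by applying Lemma 2 to $(x(D_t))_t$. Draw $s$ with density $\prod_V(1+g_{j,V}(s_V))$ relative to the uniform distribution, where $g_{j,V}$ corresponds to the signs $(\sigma_{jt})_{t\in V}$. Then $s_t$ has conditional mean $\sigma_{jt}x(D_t)$, so again $F_{jt}=F^{\sigma_{jt}}$.

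For every $j$, the density of $s$ is at most $2^{1+6\sum_tx(D_t)^2}$. Since $64^z\le1+63z$ on $[0,1]$, this gives a dominating measure of mass at most
$$2\big(1+63\,\mathbb E_Mx^2\big)^T\le2e^{126TH^2}\le2\sqrt\kappa\le\kappa.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Upper bound.** We need a questionnaire of bounded cost that estimates a distribution function at rate $m^{-1/2}$. Asking every respondent for a fine bracket would lose a logarithm, so we randomize the precision.

Each respondent draws a level $\ell\ge1$ with probability $w_\ell\propto\ell^{-3}$. The respondent reports $\ell$ and the dyadic interval of length $2^{-\ell}$ that contains the outcome. Let $\nu$ give each such answer probability $w_\ell2^{-\ell}$. The cost is $\log2\sum_\ell\ell w_\ell<1$.

Let $F_L$ be the linear interpolation of the distribution function $F$ at the multiples of $2^{-L}$. Then $\|F-F_L\|_\infty\le B2^{-L}$, and
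$$F_L(y)=y+\sum_{\ell=1}^L\ \sum_{|I|=2^{1-\ell}}c_I\Lambda_I(y),\qquad c_I=\frac{F(I^-)-F(I^+)}2.$$
Here $I$ ranges over dyadic intervals, $I^-$ and $I^+$ are its left and right halves, and $\Lambda_I$ is the tent function of height one on $I$.

For $|I|=2^{1-\ell}$, estimate $c_I$ by the sample mean $\hat c_I$ of
$$X=\frac{\mathbf 1\{\text{level}=\ell\}\,(\mathbf 1_{I^-}-\mathbf 1_{I^+})(Y)}{2w_\ell}.$$
We have $\mathbb EX=c_I$, $\mathbb EX^2=F(I)/(4w_\ell)$ and $\mathbb EX^4=F(I)/(16w_\ell^3)$. Hence
$$\mathbb E(\hat c_I-c_I)^4\le\frac{3(\mathbb EX^2)^2}{m^2}+\frac{16\,\mathbb EX^4}{m^3}\le\frac{F(I)^2}{(mw_\ell)^2}+\frac{F(I)}{(mw_\ell)^3}.$$
Sum over the intervals of one level and take fourth roots. This gives
$$\mathbb E\max_{|I|=2^{1-\ell}}|\hat c_I-c_I|\le\frac{(B2^{1-\ell})^{1/4}}{(mw_\ell)^{1/2}}+\frac1{(mw_\ell)^{3/4}}.$$

Take $L=\lceil\log_2m\rceil$, and let $\hat F$ be the expansion with the estimated coefficients. Tents on one level have disjoint interiors, so we may sum the last bound over $\ell\le L$. The first terms sum to $O(m^{-1/2})$. The second terms sum to $O(m^{-3/4}L^{13/4})$, which is also $O(m^{-1/2})$. Thus
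$$\mathbb E\|\hat F-F\|_\infty\le C_B\,m^{-1/2}.$$

Choose $\tilde F\in\mathcal F$ whose distance to $\hat F$ is within $1/m$ of the infimum, and report $\theta(\tilde F)$. Then $\|\tilde F-F\|_\infty\le2\|\hat F-F\|_\infty+1/m$. By the Lipschitz property and Markov's inequality, this survey is $(C/(\delta\sqrt m),\delta)$-accurate for every $\delta$.

Apply Theorem 2(a) with $b=1$, $\delta=\alpha/9$ and $m=\lfloor\alpha n/180\rfloor$. Once $n$ exceeds a constant depending on $\alpha$, each of the three terms is at most $\alpha/3$, and so $\varepsilon^*\le C'n^{-1/2}$. For smaller $n$, use $\varepsilon^*\le1$.

**Lower bound.** Choose $G_0,G_1\in\mathcal F$ with $\Delta=|\theta(G_1)-\theta(G_0)|>0$. For $z\in[0,\pi/2]$, put
$$F^{(z)}=\cos^2(z)\,G_0+\sin^2(z)\,G_1\in\mathcal F.$$
By the data processing inequality,
$$H^2(F^{(z)},F^{(z')})\le2-2\cos(z-z')\le(z-z')^2.$$
Cut $[0,\pi/2]$ into $N=\lceil36\sqrt n\rceil$ equal steps. Each step has $H^2\le1/(504n)$, and some step changes $\theta$ by at least $\Delta/N$. Theorem 2(b) gives $\varepsilon^*\ge\Delta/(2N)$. ∎

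## Appendix D. Proof of Theorem 4

**The states.** Let $d=O(\log J)$ be the least positive integer with $2^d>(J+d+1)^3$. Start from $0$ and the standard basis $e_1,\dots,e_d$ of $\mathbb F_2^d$. Add vectors $a_1,\dots,a_J$ one at a time, avoiding all sums of three earlier vectors, with repetitions allowed. The choice of $d$ makes this possible. In the resulting set $\mathcal A$, all the vectors are distinct and no four distinct vectors sum to zero.

The types are the pairs $(i,z)\in\{1,\dots,d\}\times\{0,1\}$. Let $P_j$ be uniform on $\{(i,a_{ji}):i\le d\}$. Then $P_j\le2Q$ for the uniform distribution $Q$.

**The mechanisms.** Let $G_0$ be uniform on $[0,1]$. Let $G_1$ have density $1/2$ on $[0,1/4]$, density $1$ on $(1/4,3/4)$, and density $3/2$ on $[3/4,1]$. The mixture $(1-x)G_0+xG_1$ has median $1/2+x/8$. Put
$$\eta=\frac1{16\pi d},\qquad\psi(u)=u+\eta\,(1-\cos(8\pi du)).$$
The map $\psi$ is an increasing bijection of $[0,1]$, with derivative in $[1/2,3/2]$.

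Draw $b_1,\dots,b_T$ independently and uniformly from $\{0,1\}^d$. In period $t$, type $(i,z)$ has outcome $\psi(U)$, where $U\sim G_{zb_{ti}}$. All outcome densities lie in $[1/3,3]$. With the integer $k_{jt}=\sum_ia_{ji}b_{ti}$, the median is
$$\theta_{jt}=\psi\Big(\frac12+\frac{k_{jt}}{8d}\Big)=\frac12+\eta+\frac{k_{jt}}{8d}-\eta\,(-1)^{k_{jt}}.$$

**The error.** Write $\chi_a(b)=(-1)^{a\cdot b}$. Then $(-1)^{k_{jt}}=\chi_{a_j}(b_t)$, and $k_{jt}$ is a linear combination of $\chi_0(b_t)$ and the $\chi_{e_i}(b_t)$.

Condition on the earlier periods and on the estimator's randomness. The coefficients $\beta$ are now fixed, and $b_t$ is uniform. The error has the form
$$E=\theta_{jt}-\hat\theta_{jt}=\sum_{a\in\mathcal A}c_a\chi_a(b_t).$$
No donor's median involves $\chi_{a_j}$, so $c_{a_j}=-\eta$ and $\mathbb EE^2\ge\eta^2$.

Four elements of $\mathcal A$ sum to zero only if they are equal in pairs. Hence $\mathbb EE^4\le3(\mathbb EE^2)^2$. The Paley–Zygmund inequality gives
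$$\Pr(|E|>\eta/2)\ge\frac{(3/4)^2}3=\frac3{16}.$$
This holds in every cell. So some realization of $b_1,\dots,b_T$ has $\operatorname{Fail}_{\eta/2}\ge3/16$. Finally, $\eta/2\ge c/\log J$ for an absolute constant $c>0$. ∎

## Appendix E. Proof of Theorem 5

**The estimator.** Use one coordinate for each state $j$. Use one more for each pair $(t,I)$, where $I\subseteq[0,1]$ is a dyadic interval of length at least $2^{-L}$. The intervals are half-open, except that the last one on each level contains $1$. The dimension is $D\le J+2T/\varepsilon$.

A *threshold* is a multiple $z$ of $\varepsilon$ in $(0,1)$. Write $[0,z)$ as a disjoint union of at most $L$ dyadic intervals. Summing over these intervals, set
$$v_{tz}=\sum_Ie_{t,I}-q\,e_{t,[0,1]},\qquad X_{jtz}=e_jv_{tz}^\top+v_{tz}e_j^\top.$$
Put $\gamma=2\varepsilon/(B\sqrt\kappa)$ and $\eta=\gamma/(2(L+2))$.

Process the cells in the order of Appendix B.1, starting from the matrix $\Lambda=0$. At cell $(j,t)$, let $\hat\theta_{jt}$ be the smallest threshold $z$ with $\operatorname{tr}(e^\Lambda X_{jtz})>0$, or $1$ if there is none. If this is the treated cell, stop. Otherwise read $\theta_{jt}$ and proceed as follows.

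- If $\hat\theta_{jt}>\theta_{jt}+2\varepsilon$, let $X=X_{jtz}$ with $z=\hat\theta_{jt}-\varepsilon$.
- If $\hat\theta_{jt}<\theta_{jt}-2\varepsilon$, let $X=-X_{jtz}$ with $z=\hat\theta_{jt}$.

In these two cases, replace $\Lambda$ by $\Lambda+\eta X-\eta^2X^2$. In all other cases, leave it unchanged.

Consider the run over the whole control panel. Its number of updates $N$ equals $JT\operatorname{Fail}_{2\varepsilon}$.

**An upper bound on $\Lambda$.** At each update, the definition of $\hat\theta_{jt}$ gives $\operatorname{tr}(e^\Lambda X)\le0$. Also $\|\eta X\|\le\eta\sqrt{L+1}\le1/2$.

We use the Golden–Thompson inequality, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices, and the bound $e^{x-x^2}\le1+x$ for $|x|\le1/2$. They give
$$\operatorname{tr}e^{\Lambda+\eta X-\eta^2X^2}\le\operatorname{tr}e^\Lambda+\eta\operatorname{tr}(e^\Lambda X)\le\operatorname{tr}e^\Lambda.$$
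So the largest eigenvalue of $\Lambda$ never exceeds $\log D$.

**A lower bound on $\Lambda$.** Let $U$ be the Gram matrix in $L^2(Q)$ of the functions
$$u_j=p_j/\sqrt\kappa,\qquad u_{t,I}=K_t(I\mid\cdot).$$
We have $\|u_j\|^2\le1$. On each dyadic level the functions $u_{t,I}$ are nonnegative and sum to one, so their squared norms sum to at most one. Hence $\operatorname{tr}U\le J+T(L+1)$.

Since $X_{jtz}^2=\|v_{tz}\|^2e_je_j^\top+v_{tz}v_{tz}^\top$, we have
$$\operatorname{tr}(UX_{jtz})=\frac{2(F_{jt}(z)-q)}{\sqrt\kappa}$$
and
$$\operatorname{tr}(UX_{jtz}^2)=\|v_{tz}\|^2\|u_j\|^2+\big\|K_t([0,z)\mid\cdot)-q\big\|^2\le L+2.$$

In the first kind of update $z>\theta_{jt}+\varepsilon$, and in the second $z<\theta_{jt}-\varepsilon$. The lower bound on the density therefore gives $\operatorname{tr}(UX)\ge\gamma$ in both. So each update raises $\operatorname{tr}(U\Lambda)$ by at least
$$\eta\gamma-\eta^2(L+2)=\frac{\varepsilon^2}{\kappa B^2(L+2)}.$$

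Since $U$ is positive semidefinite, $\operatorname{tr}(U\Lambda)\le\operatorname{tr}U\cdot\log D$. It follows that
$$N\le\frac{\kappa B^2(L+2)\,\big(J+T(L+1)\big)\log D}{\varepsilon^2}.$$
Dividing by $JT$ proves the theorem. ∎
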